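# Tight Regret Analysis of UCB-GS in Matching Markets with Substitutable Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

UCB-GS matches $N$ learning players to $K$ arms by running Gale–Shapley on upper confidence bound rankings. The best known bound on its player-pessimal stable regret is $O(K\log T/\Delta+N\min\{N,K\}\log T/\Delta^2)$, and it assumes that arms have known responsive preferences. We determine the worst-case dependence on $N$ across all substitutable preferences. We first show that substitutability alone implies the known bound. Under the law of aggregate demand, which every one-to-one or responsive market satisfies, we improve it to $O(K\log T/\Delta+N\log T/\Delta^2)$. In responsive markets, the linear dependence on $N$ persists when the arms must also learn their preferences. We then prove a converse: copies of any substitutable choice function that violates the law, together with arms of unit capacity, force UCB-GS to incur regret $\Omega(N^2\log T/\Delta^2)$. The law of aggregate demand is therefore the exact boundary between linear and quadratic dependence on the number of players.

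## 1 Introduction

Stable matching is the standard model for assigning workers to firms and students to schools (Gale & Shapley, 1962). Institutions in such markets often care about the composition of the group they admit. A school may cap admissions by district, and a firm may prefer one expert to a team of assistants. Substitutable preferences allow both behaviors and still guarantee that a stable matching exists (Kelso & Crawford, 1982; Roth, 1984).

Liu et al. (2020) studied markets in which one side, the players, learns its preferences from noisy rewards. In their UCB-GS algorithm, players rank the other side, the arms, by upper confidence bounds, and a platform runs Gale–Shapley (GS) in every round. They bounded the player-pessimal stable regret by $O(NK\log T/\Delta_{\rm all}^2)$, where $\Delta_{\rm all}$ is the smallest gap between two mean rewards of a player.

Anonymous (2026) improved this to $O(K\log T/\Delta+N^2\log T/\Delta^2)$, where $\Delta$ involves only each player's first $N+1$ arms. That paper also treats responsive many-to-one markets, with $N\min\{N,K\}$ in place of $N^2$, and asks whether the quadratic dependence on $N$ is necessary. The known lower bound is linear in $N$ (Sankararaman et al., 2021).

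We answer this question for all substitutable preferences. The answer depends on the *law of aggregate demand* (LAD), which says that an arm never accepts fewer players when more apply. Our contributions are as follows.

1. We prove the bound of Anonymous (2026), with the same algorithm and gap, in every substitutable market (Theorem 6).
2. Under LAD, we remove the factor $\min\{N,K\}$ from its $1/\Delta^2$ term (Theorem 7).
3. In responsive markets, we retain the linear dependence on $N$ without assuming that the arms' preferences are known (Theorem 8).
4. We show that every violation of LAD makes the quadratic dependence necessary for UCB-GS, and that the coefficient $N\min\{N,K\}$ is tight (Theorems 9 and 10). These results yield a dichotomy (Corollary 11).

**Table 1: Regret bounds for bandit learning in matching markets.**

| | Arm preferences | Algorithm | Regret bound |
|---|---|---|---|
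| Liu et al. (2020) | One-to-one | UCB-GS | $O(NK\log T/\Delta_{\rm all}^2)$ |
| Kong & Li (2023) | One-to-one | Other | $O(K\log T/\Delta^2)^{*}$ |
| Kong et al. (2024) | One-to-one | Other | $O(N^2\log T/\Delta^2+K\log T/\Delta)^{*\dagger}$ |
| Kong & Li (2024) | Substitutable | Other | $O(NK\log T/\Delta^2)^{\dagger}$ |
| Anonymous (2026) | Responsive | UCB-GS | $O(N\min\{N,K\}\log T/\Delta^2+K\log T/\Delta)$ |
| Theorem 6 | Substitutable | UCB-GS | $O(N\min\{N,K\}\log T/\Delta^2+K\log T/\Delta)$ |
| Theorem 10 | Substitutable | UCB-GS | $\Omega(N\min\{N,K\}\log T/\Delta^2)$ |
| Theorem 7 | Substitutable, LAD | UCB-GS | $O(N\log T/\Delta^2+K\log T/\Delta)$ |

Entries marked $*$ bound the stronger player-optimal regret. Entries marked $\dagger$ were proved for a gap that may exceed $\Delta$.

## 2 Related Work

Bounds of order $K\log T/\Delta+N\log T/\Delta^2$ are known under joint restrictions on the two sides' preferences. These include serial dictatorship (Wang & Li, 2024) and the $\alpha$-condition (Kong et al., 2024; Anonymous, 2026). Xu et al. (2026) obtain exact asymptotic constants under serial dictatorship. In contrast, LAD is a condition on each arm separately. Many-to-one learning was introduced by Wang et al. (2022) and extended to substitutable preferences by Kong & Li (2024). When both sides learn, Cen & Shah (2022) prove logarithmic regret for UCB rankings. Basu (2025) obtains $O(K\log T/\Delta_{\mathcal A}^2)$ with another algorithm and an instance-dependent gap $\Delta_{\mathcal A}$.

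Our upper bounds use the covering method of Liu et al. (2020). We take three further ideas from Anonymous (2026): counting jointly all rounds that observe the same pair, summing inverse squared gaps along a ranking, and concentrating on the arms of the pessimal matching together with one additional arm.

The structural arguments draw on classical matching theory. Rotations are due to Irving & Leather (1986). Faenza & Zhang (2020) and Karzanov (2024) develop them for choice functions, and our Lemma 14 is a version of their rotation elimination property. Bampis et al. (2024) use the absence of rotations to verify optimality in a query model. The counting step in Proposition 5 follows the proof of the rural hospitals theorem under LAD (Alkan, 2002; Hatfield & Milgrom, 2005). Lemma 13 restarts deferred acceptance as in Blum et al. (1997) and Cantala (2004). Our lower bounds use a violation of LAD to duplicate a rejection, which parallels the role of fan-out in Mayr & Subramanian (1992).

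## 3 Preliminaries

**Problem setting.** Players are indexed by $[N]$ and arms by $[K]$. We write $X+j$ for $X\cup\{j\}$. From a set $X$ of applicants, arm $k$ chooses $C_k(X)\subseteq X$. Except in Section 5.3, the platform knows these choice functions. We assume throughout that they are *substitutable*, by which we mean that they satisfy both

$$X\subseteq Y\ \Longrightarrow\ C_k(Y)\cap X\subseteq C_k(X), \tag{S}$$

$$C_k(Y)\subseteq X\subseteq Y\ \Longrightarrow\ C_k(X)=C_k(Y). \tag{C}$$

Condition (C) is automatic when an arm chooses by a strict ranking of sets. The law of aggregate demand is the additional condition

$$X\subseteq Y\ \Longrightarrow\ |C_k(X)|\le |C_k(Y)|. \tag{LAD}$$

A *responsive* arm keeps its highest-ranked acceptable applicants up to a capacity. It satisfies all three conditions, as does an arm that chooses greedily under a matroid constraint.

The pair $(j,k)$ is *acceptable* if $C_k(\{j\})=\{j\}$. Let $A_j$ be the set of arms that form an acceptable pair with $j$, and let $E=\sum_j|A_j|$. Each acceptable pair has an independent stream of i.i.d. rewards in $[0,1]$ with unknown mean $\mu_{j,k}$. The means of player $j$ are distinct and define its ranking $\succ_j$ of $A_j$. Being unmatched is denoted by $0$, gives reward $\mu_{j,0}=0$, and is ranked last.

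A *matching* is a map $m:[N]\to[K]\cup\{0\}$ whose holder sets $M_k=m^{-1}(k)$ satisfy $C_k(M_k)=M_k$. Arm $k$ is *open* to $j$ in $m$ if $j\in C_k(M_k+j)$. A player's own arm is open to it, and so is every empty arm in $A_j$. By (S), no arm outside $A_j$ is open to $j$. The pair $(j,k)$ *blocks* $m$ if $k$ is open to $j$ and $k\succ_j m(j)$. A matching with no blocking pair is *stable*.

We use two classical facts (Roth, 1984; Hatfield & Milgrom, 2005; Aygün & Sönmez, 2013). Under (S) and (C), player-proposing GS returns a stable matching for any strict player rankings. Moreover, there is a *player-pessimal* stable matching $\underline m$, such that $m(j)\succeq_j\underline m(j)$ for every stable $m$ and every $j$.

For a target player $i$ and a horizon $T\ge2$, define

$$\Delta_{i,\ell}=\mu_{i,\underline m(i)}-\mu_{i,\ell},\qquad R_i(T)=\mathbb E\sum_{t=1}^T\Delta_{i,m_t(i)},$$

where $m_t$ is the matching in round $t$. We assume $\underline m(i)\ne0$, since otherwise $R_i(T)\le0$.

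**Definition 1 (Minimum reward gap).** Let $\Delta_j$ be the smallest difference between the means of two of the first $\min\{N+1,|A_j|\}$ arms of player $j$. Set $\Delta_j=1$ if $|A_j|\le1$. Let $\Delta=\min_j\Delta_j$.

When all pairs are acceptable, this is the gap of Anonymous (2026). If $k,k'\in A_j$ have ranks $r<r'$, then

$$\mu_{j,k}-\mu_{j,k'}\ge(\min\{r',N+1\}-r)\,\Delta_j. \tag{1}$$

Let $F_j$ be the set of the first $\min\{N,|A_j|\}$ arms of $j$. A player who holds an arm outside $F_j$ forms a blocking pair with an empty arm of $F_j$. Hence $\underline m(j)\in F_j$ whenever $\underline m(j)\neq 0$. Our bounds involve three quantities:

$$G_i=\sum_{\ell\in A_i:\,\Delta_{i,\ell}>0}\frac1{\Delta_{i,\ell}}\le\frac K\Delta,\qquad \Phi=\sum_{j=1}^N\frac1{\Delta_j^2}\le\frac N{\Delta^2},\qquad E\le\frac{K+2N}{\Delta}. \tag{2}$$

To see the last inequality, note that if some $|A_j|>N$, then $N\Delta\le1$ and $E\le NK\le K/\Delta$. Otherwise, $|A_j|\le1+1/\Delta\le2/\Delta$ for every $j$.

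**UCB-GS.** Let $N_{j,k}(t)$ and $\widehat\mu_{j,k}(t)$ be the number and the average of the rewards of $(j,k)$ observed through round $t$. Player $j$ ranks $A_j$ by the indices

$$U_{j,k}(t)=\widehat\mu_{j,k}(t-1)+\sqrt{\frac{3\log t}{2N_{j,k}(t-1)}}.$$

An unobserved pair has index $+\infty$, and ties are broken arbitrarily. The platform runs player-proposing GS on these rankings. Stability under the submitted rankings gives

$$k\text{ is open to }j\text{ in }m_t\quad\Longrightarrow\quad m_t(j)\ne0\ \text{ and }\ U_{j,m_t(j)}(t)\ge U_{j,k}(t). \tag{3}$$

In particular, $m_t$ is *admissible*, meaning that no arm is open to an unmatched player. Both our upper and lower bounds hold for every platform that returns a matching stable under the submitted rankings.

## 4 Regret Analysis Through Covers

We reduce the regret to a covering problem (Section 4.1). We then give one structural result for substitutable markets (Section 4.2) and a stronger one under LAD (Section 4.3).

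### 4.1 Covering Harmful Matchings

The *shortfall* of a matched player $j$ in $m$ is the maximum of $\mu_{j,k}-\mu_{j,m(j)}$ over the arms $k$ open to $j$. A round is *good* if the empirical mean of every observed pair is within its confidence radius of the true mean.

**Lemma 2.** *The expected number of rounds that are not good is at most $4E$. For every acceptable pair $(j,k')$ and every $d>0$, there are at most $8\log T/d^2$ good rounds $t\le T$ in which $m_t(j)=k'$ and $U_{j,k'}(t)\ge U_{j,k}(t)$ for some $k$ with $\mu_{j,k}\ge\mu_{j,k'}+d$.*

By (3), this bounds the number of good rounds in which $j$ holds $k'$ with shortfall at least $d$.

Call a matching *harmful* if no arm $k\succeq_i\underline m(i)$ is open to the target $i$. A triple $(j,k',d)$ with $d>0$ *catches* $m$ if $j$ holds $k'$ with shortfall at least $d$. A *cover* is a set $Q$ of triples such that every harmful admissible matching is caught by one of them. Its cost is $\operatorname{cost}(Q)=\sum_{(j,k',d)\in Q}d^{-2}$.

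**Lemma 3.** *For every cover $Q$, we have $R_i(T)\le8\,(G_i+\operatorname{cost}(Q))\log T+4E$.*

Appendix A proves both lemmas.

### 4.2 Exposed Arms

Call $j$ a *stray* in $m$ if it holds an arm outside $F_j$. Including every pair that a stray might occupy would give a cover of cost $NK/\Delta^2$. The next result identifies the strays that matter. An arm $k$ is *exposed* in $m$ if, for some player $q$ with $k\in A_q$, every arm that $q$ prefers to $k$ is occupied.

**Proposition 4.** *Every harmful admissible matching $m$ has a player $j$ such that either (a) $m(j)\in F_j$ and $j$ belongs to a blocking pair, or (b) $j$ is a stray and $m(j)$ is exposed.*

If neither case occurs, we remove the strays and resume deferred acceptance. This ends in a stable matching, whose arm for the target must already have been open in $m$. Appendix B gives the proof.

### 4.3 Two Blocking Arms per Player

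Now assume LAD. Let $S_k=\underline m^{-1}(k)$ and $S=\{k\in[K]:S_k\ne\varnothing\}$. For a player $j$ matched by $\underline m$, let $s(j)$ be its best arm other than $\underline m(j)$ that is open to it in $\underline m$, if there is one. Stability gives $\underline m(j)\succ_j s(j)$.

For $k=s(j)$, LAD implies that $C_k(S_k+j)$ omits at most one member of $S_k$. If it omits one, call that player $f(j)$. A cycle of the partial map $f$ would produce a stable matching below $\underline m$, so $f$ has no cycle (Lemma 14). The path $i,f(i),f(f(i)),\dots$ therefore ends at a player $j^\star$ where $f$ is undefined. Set $S^+=S\cup\{s(j^\star)\}$ if $s(j^\star)$ exists, and $S^+=S$ otherwise.

**Proposition 5.** *Assume LAD. Let $m$ be a matching in which $\underline m(i)\succ_i m(i)$ and $\underline m(i)$ is not open to $i$. Then there is a player $j$ such that either (a) $m(j)\in S^+$ and $(j,\underline m(j))$ blocks $m$, or (b) $m(j)\in S$ and $(j,s(j))$ blocks $m$.*

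Thus two fixed blocking arms per player suffice, where the cover of Anonymous (2026) uses up to $N$. The proof counts the displaced players entering and leaving each arm. If neither case occurs, the counts balance exactly, and this forces the path to continue past $j^\star$. Appendix C gives the details.

## 5 Regret Guarantees

### 5.1 Substitutable Markets

**Theorem 6.** *In every substitutable market, every target player $i$ satisfies*

$$R_i(T)\le\big(8G_i+24\min\{N,K\}\,\Phi\big)\log T+4E=O\!\left(\frac{K\log T}{\Delta}+\frac{N\min\{N,K\}\log T}{\Delta^2}\right).$$

Case (a) of Proposition 4 involves at most $\min\{N,K\}$ assigned arms per player. In case (b), suppose the exposed arm is the $h$-th choice of $q$ outside $F_j$. Then at least $h$ arms of $F_j$ are empty, so the stray has shortfall at least $h\Delta_j$. The resulting costs are summable in $h$. Appendix B gives the full proof.

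### 5.2 Markets with the Law of Aggregate Demand

**Theorem 7.** *If every arm also satisfies LAD, every target player $i$ satisfies*

$$R_i(T)\le(8G_i+40\,\Phi)\log T+4E=O\!\left(\frac{K\log T}{\Delta}+\frac{N\log T}{\Delta^2}\right).$$

For each blocking arm in Proposition 5, the arms of $S$ below it have gaps at least $\Delta_j,2\Delta_j,\dots$. Player $j$ therefore contributes only $O(1/\Delta_j^2)$ to the cost of the cover (Appendix C).

As special cases, the theorem improves the $1/\Delta^2$ term of Anonymous (2026, Theorem 8) by a factor of $N$, and it removes the $\alpha$-condition from the sharper bound in Theorem 10 of that paper.

### 5.3 Unknown Arm Preferences

Consider a responsive market with $N\ge2$ in which all pairs are acceptable and the known capacities sum to at least $N$. Arm $k$ now ranks players by distinct unknown means $\nu_{k,j}$. In each round it observes an independent reward in $[0,1]$ with mean $\nu_{k,j}$ from each holder $j$. It submits a ranking by indices $V_{k,j}(t)$, defined in the same way as $U_{j,k}(t)$. Let $\Delta'=\min_k\min_{j\ne j'}|\nu_{k,j}-\nu_{k,j'}|$.

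**Theorem 8.** *When GS is run on the UCB rankings of both sides, every target player $i$ satisfies*

$$R_i(T)\le\left(8G_i+40\,\Phi+\frac{27N}{\Delta'^2}\right)\log T+8E=O\!\left(\frac{K\log T}{\Delta}+\frac{N\log T}{\min\{\Delta,\Delta'\}^2}\right).$$

Proposition 5 names at most $2N$ blocking pairs. Mistakes by the arm keep each such pair apart in only $O(\log T/\Delta'^2)$ good rounds (Appendix D).

## 6 Tightness on Two Market Families

Both families share the following frame. Fix $n,L\ge1$, put $\eta=1/(4L)$, and let $0<\delta<\eta$. There are $n$ *workers* $w_1,\dots,w_n$. Each level $h\in[L]$ has three further players: a *scout* $z_h$, a *guard* $u_h$, and a *relay* $y_h$. It also has three arms: a *home* $e_h$, a *trap* $b_h$, and a *gate* $g_h$. The target is $y_1$.

The acceptable arms of these players, in order of preference, are

$$z_h:\ e_h\succ b_h,\qquad u_h:\ b_h\succ g_h,\qquad y_1:\ g_1,\qquad y_h:\ g_h\succ b_{h-1}\quad(h\ge2),$$

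$$w_j:\ c_{j,0}\succ c_{j,1}\succ b_1\succ c_{j,2}\succ b_2\succ\dots\succ c_{j,L}\succ b_L.$$

The gates and the arms $c_{j,h}$ depend on the family. Home $e_h$ accepts only $z_h$. Trap $b_h$ has unit capacity and ranks

$$y_{h+1}\succ w_1\succ\dots\succ w_n\succ z_h\succ u_h,$$

with $y_{L+1}$ omitted. The workers' means are

$$\mu_{w_j,c_{j,h}}=\frac34-\frac h{2L},\qquad \mu_{w_j,b_h}=\frac34-\frac h{2L}-\delta.$$

Every other player has mean $3/4$ on its first arm and $1/4$ on its second arm, if any, except that $\mu_{z_h,b_h}=3/4-\delta$. Rewards are Bernoulli, and $\Delta=\delta$.

The gates are chosen so that displacing $u_h$ pushes each worker $w_j$ down to $c_{j,h}$ and leaves the target unmatched. While the scout explores $b_h$, all workers learn their arms $c_{j,h}$ simultaneously. Each worker is then led to explore the nearly equal arm $b_h$, and the workers can do this only one at a time. Every level therefore costs the target $\Omega(n\log T/\delta^2)$.

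### 6.1 An Arbitrary Violation of the Law

A *copy* of a choice function $C$ is obtained by restricting $C$ to a subset of its ground set, renaming the elements as players, and making all other players unacceptable.

Let $C$ be substitutable and violate LAD. Appendix E.1 finds a set $B$, an element $u\notin B$, and distinct $x,y\in B$ such that

$$C(B)=B,\qquad u\in C(B+u),\qquad x,y\notin C(B+u). \tag{4}$$

In **Family A**, gate $g_h$ is a copy of $C$ on $B+u$. The guard $u_h$ plays the role of $u$, and a set $B_h$ plays the role of $B$. This set consists of $y_h$ in the role of $y$ and $|B|-1$ new players, among them $x_h$ in the role of $x$.

We add arms $a_1,\dots,a_{n+L}$ of unit capacity and set $c_{j,h}=a_{j+h}$. Player $x_h$ has the list $g_h\succ a_h$, and the other new players list only their gate. Arm $a_l$ ranks $x_l$ first if $l\le L$, followed by the workers who list it in order of increasing index.

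**Theorem 9.** *For every substitutable $C$ that violates LAD, there is an integer $\beta$ with the following property. Whenever $\min\{N,K\}\ge\beta$ and $0<\Delta\le1/(64N^2)$, there is a market with $N$ players, $K$ arms, gap $\Delta$, and a unique stable matching, in which every arm has unit capacity or is a copy of $C$, and some player $i$ satisfies*

$$\liminf_{T\to\infty}\frac{R_i(T)}{\log T}\ge\frac{\min\{N,K\}^2}{800\,\beta^2\Delta^2}.$$

The gates of Family A have disjoint sets of acceptable players. Merging them into one arm that chooses $\bigcup_hC_{g_h}(X)$ leaves the process unchanged. Hence a single arm violating LAD can make the regret quadratic in $N$, even when all other arms have unit capacity.

### 6.2 Markets with Few Arms

In **Family B**, gate $g_h$ chooses $u_h$ alone if $u_h$ applies. Otherwise it accepts all applicants among $y_h,w_1,\dots,w_n$. This choice function satisfies (S) and (C). An additional arm $g_{L+1}$ accepts all workers who apply, and we set $c_{j,h}=g_{h+1}$.

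**Theorem 10.** *Whenever $\min\{N,K\}\ge6$ and $0<\Delta\le1/(64N^2)$, there is a substitutable market with $N$ players, $K$ arms, gap $\Delta$, and a unique stable matching, in which some player $i$ satisfies*

$$\liminf_{T\to\infty}\frac{R_i(T)}{\log T}\ge\frac{N\min\{N,K\}}{4800\,\Delta^2}.$$

### 6.3 The Dichotomy

Let $\mathcal F$ be a class of substitutable choice functions that contains those of unit capacity and is closed under taking copies. Define the worst-case coefficient of UCB-GS by

$$\kappa_{\mathcal F}(N,K)=\limsup_{\delta\downarrow0}\ \sup\ \limsup_{T\to\infty}\frac{\delta^2R_i(T)}{\log T}.$$

The supremum ranges over all targets in all markets with $N$ players, $K$ arms from $\mathcal F$, and $\Delta\ge\delta$.

**Corollary 11.** *Let $K\ge N\ge2$. If every member of $\mathcal F$ satisfies LAD, then $\kappa_{\mathcal F}(N,K)=\Theta(N)$. Otherwise, $\kappa_{\mathcal F}(N,K)=\Theta(N^2)$. The implied constants depend only on $\mathcal F$.*

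Appendix E proves the results of this section.

## 7 Conclusion

We determined how the worst-case regret of UCB-GS grows with the number of players under substitutable preferences. The growth is linear under the law of aggregate demand and quadratic as soon as any violation is allowed. In responsive markets, it remains linear when both sides learn.

Our lower bounds are asymptotic in $T$ and use unacceptable pairs. They apply to every stable mechanism run on the UCB rankings, but not to all learning algorithms. One open problem is to interpolate between the two regimes by a measure of how strongly LAD fails. Another is to extend the dichotomy to many-to-many markets.

## A Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Fix an acceptable pair and a round $t$. By Hoeffding's inequality, the average of its first $n$ rewards differs from the mean by more than $\sqrt{3\log t/(2n)}$ with probability at most $2t^{-3}$. Summing over $n<t$, over $t$, and over pairs gives at most $E\pi^2/3\le4E$.

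In a good round $t\le T$, every acceptable pair satisfies

$$\mu_{j,k}\le U_{j,k}(t)\le\mu_{j,k}+\sqrt{6\log T/N_{j,k}(t-1)}.$$

A round of the stated kind therefore starts with $N_{j,k'}(t-1)\le6\log T/d^2$, and it increases this count. So there are at most $1+6\log T/d^2$ such rounds. If there is at least one, then $d\le1$, and $T\ge2$ gives $1\le2\log T/d^2$. ∎

*Proof of Lemma 3.* Each round contributes at most one to the regret. Rounds that are not good contribute at most $4E$ in expectation. By Lemma 2, good rounds with a harmful matching contribute at most $8\operatorname{cost}(Q)\log T$.

In every remaining round, some arm $k\succeq_i\underline m(i)$ is open to $i$. By (3), the target holds an arm $\ell$, and its shortfall is at least $\Delta_{i,\ell}$. For each $\ell$ with $\Delta_{i,\ell}>0$, these rounds contribute at most $\Delta_{i,\ell}\cdot8\log T/\Delta_{i,\ell}^2$. Summing over $\ell$ gives $8G_i\log T$. ∎

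## B Proof of the Substitutable Market Regret Bound

**Lemma 12.** *Let $C$ satisfy (S) and (C).*

*(i) If $C(X)=X\subseteq Y$ and $j\notin C(X+j)$ for every $j\in Y\setminus X$, then $C(Y)=X$.*

*(ii) If $j\notin C(Y+j)$, then $j\notin C(C(Y)+j)$.*

*Proof.* For (i), (S) gives $C(Y)\subseteq X$, and then (C) gives $C(Y)=C(X)=X$. For (ii), we have $C(Y+j)\subseteq Y$, so $C(Y)=C(Y+j)$ by (C). Hence $C(Y+j)\subseteq C(Y)+j\subseteq Y+j$, and (C) gives $C(C(Y)+j)=C(Y+j)$. ∎

**Lemma 13.** *If no matched player belongs to a blocking pair of $m$, then $m$ is not harmful.*

*Proof.* We maintain sets $Y_k$ with two properties. First, for each player $j$, the arms $k$ with $j\in Y_k$ form an initial segment of its ranking. Second, $j\notin C_k(Y_k)$ for every arm of this segment except possibly the last.

Initially, let $Y_k$ consist of the matched players $j$ with $k\in A_j$ and $k\succeq_j m(j)$. Lemma 12(i) gives $C_k(Y_k)=M_k$, so both properties hold. While some player lies in no $C_k(Y_k)$ and has not exhausted its ranking, add it to the set of its next arm. By (S), a rejected player stays rejected as the sets grow, so both properties persist.

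At termination the sets $C_k(Y_k)$ are disjoint, and by (C) they are the holder sets of a matching $m'$. If $k\succ_jm'(j)$, then $j\in Y_k\setminus C_k(Y_k)$. Lemma 12(ii) shows that $k$ is not open to $j$ in $m'$. Thus $m'$ is stable.

It follows that $k=m'(i)$ satisfies $k\succeq_i\underline m(i)$. Since $i\in C_k(Y_k)$ and $M_k+i\subseteq Y_k$, (S) shows that $k$ is open to $i$ in $m$. ∎

*Proof of Proposition 4.* Suppose that neither case occurs. Obtain $m^-$ from $m$ by making all strays unmatched. By (S), $m^-$ is a matching. Since (b) fails, every arm exposed in $m$ has the same holders in $m^-$.

Let $q$ be matched in $m^-$, and let $k\succ_qm(q)$. Since (a) fails, no arm that $q$ prefers to $m(q)$ is open to it in $m$. All these arms are therefore occupied, so $k$ is exposed. Hence $k$ is not open to $q$ in $m^-$ either.

Lemma 13 now gives an arm $k\succeq_i\underline m(i)$ that is open to $i$ in $m^-$. Because $m$ is harmful, every arm that $i$ prefers to $k$ is occupied in $m$. Thus $k$ is exposed, and so it is also open to $i$ in $m$. This contradicts the assumption that $m$ is harmful. ∎

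*Proof of Theorem 6.* By (1), the triples $(j,k,\Delta_j)$ with $k\in F_j$ catch every matching in case (a) of Proposition 4. They cost at most $\min\{N,K\}\Phi$.

Case (b) requires $|A_j|>N$, and hence $K>N$. For every such $j$ and all $q,h\in[N]$, let $k_{j,q,h}$ be the $h$-th best arm of $q$ in $A_q\setminus F_j$. Add the triple $(j,k_{j,q,h},h\Delta_j)$ whenever this arm exists and belongs to $A_j$. These triples cost at most $(\pi^2/6)\min\{N,K\}\Phi$.

Suppose the stray $j$ holds an exposed arm, with $q$ as in the definition of exposure. Let $h$ be the position of $m(j)$ in $q$'s ranking of $A_q\setminus F_j$. At least $h$ arms outside $F_j$ are occupied. Hence $h\le N$, and at most $N-h$ arms of $F_j$ are occupied. One of the first $N-h+1$ arms of $j$ is therefore empty. Since $m(j)$ has rank at least $N+1$, inequality (1) gives $j$ a shortfall of at least $h\Delta_j$. So $(j,k_{j,q,h},h\Delta_j)$ catches $m$.

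We have built a cover of cost at most $3\min\{N,K\}\Phi$. Lemma 3 and (2) complete the proof. ∎

## C Proof of the Regret Bound under the Law of Aggregate Demand

**Lemma 14.** *Under LAD, the partial map $f$ has no cycle.*

*Proof.* Suppose that $Z$ is the set of players on a cycle. Put $m'(j)=s(j)$ for $j\in Z$ and $m'(j)=\underline m(j)$ otherwise. Let $I_k=\{j\in Z:s(j)=k\}$ and $Y_k=S_k\cup I_k$.

Since $f$ permutes $Z$, it maps $I_k$ bijectively onto $Z\cap S_k$. The set of players assigned to $k$ by $m'$ is therefore $M'_k=Y_k\setminus f(I_k)$, which has size $|S_k|$. By (S), $C_k(Y_k)\subseteq M'_k$. By LAD, $|C_k(Y_k)|\ge|S_k|$. Thus $C_k(Y_k)=M'_k$, and $m'$ is a matching by (C).

Let $k\succ_jm'(j)$. We claim that $j\notin C_k(Y_k+j)$. If $k=\underline m(j)$, then $j\in Y_k\setminus M'_k$, and the claim follows. Otherwise, $k$ is not open to $j$ in $\underline m$. This follows from stability if $j\notin Z$, and from the definition of $s(j)$ if $j\in Z$. The claim then follows from (S).

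By Lemma 12(ii), $m'$ is stable. The players of $Z$ strictly prefer $\underline m$ to $m'$, which contradicts pessimality. ∎

*Proof of Proposition 5.* Suppose that neither (a) nor (b) occurs. Define

$$W=\{j:\ \underline m(j)\succ_jm(j)\text{ and }\underline m(j)\text{ is not open to }j\text{ in }m\}.$$

Then $i\in W$, and $\underline m$ matches every member of $W$. For $k\in S^+$, put $X_k=C_k(S_k\cup M_k)$.

*Step 1. The counts balance at every arm.* If $j\in S_k\cap W$, then $j\notin C_k(M_k+j)$, so $j\notin X_k$ by (S). If $j\in X_k\setminus S_k$, then $m(j)=k$, and (S) shows that $k$ is open to $j$ in $\underline m$. Stability gives $\underline m(j)\succ_jk$, and the failure of (a) gives $j\in W$. Therefore

$$X_k\subseteq(S_k\setminus W)\cup(M_k\cap W).$$

Together with LAD, this yields

$$|S_k|\le|X_k|\le|S_k|-|S_k\cap W|+|M_k\cap W|.$$

We have $\sum_{k\in S^+}|S_k\cap W|=|W|$ and $\sum_{k\in S^+}|M_k\cap W|\le|W|$. Summing over $S^+$ therefore forces equality throughout, so

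$$X_k=(S_k\setminus W)\cup(M_k\cap W)\quad\text{and}\quad|X_k|=|S_k|\qquad(k\in S^+). \tag{5}$$

It also shows that every $j\in W$ holds an arm of $S^+$. By (5), $j\in X_{m(j)}$. Thus $S_{m(j)}$ is nonempty, and $m(j)\in S$.

*Step 2. The path from the target cannot end.* Let $j\in W$ lie on the path from $i$ to $j^\star$. Since $j\in X_{m(j)}$, (S) shows that $m(j)$ is open to $j$ in $\underline m$. As $m(j)\ne\underline m(j)$, the arm $k=s(j)$ exists and satisfies $k\succeq_jm(j)$. Moreover $k\in S^+$, because either $f(j)$ is defined or $j=j^\star$.

If $k=m(j)$, then $j\in M_k$. Otherwise, the failure of (b) gives $j\notin C_k(M_k+j)$, and (S) gives $j\notin C_k((S_k\cup M_k)+j)$. Using (C) in the second case, we obtain in both cases

$$C_k\big((S_k\cup M_k)+j\big)=X_k.$$

By LAD and (5), $|C_k(S_k+j)|\le|S_k|$. Since $C_k(S_k+j)$ contains $j$, it omits a member of $S_k$, so $f(j)$ is defined. By (S), $f(j)\notin X_k$. Since $f(j)\in S_k$, equation (5) gives $f(j)\in W$.

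By induction from $i$, the whole path lies in $W$, and $f(j^\star)$ is defined. This is a contradiction. ∎

*Proof of Theorem 7.* Every harmful matching satisfies the hypothesis of Proposition 5. We therefore obtain a cover by taking all triples $(j,k',\mu_{j,k}-\mu_{j,k'})$ with $k'\in A_j$ and $k\succ_jk'$ such that either $k=\underline m(j)$ and $k'\in S^+$, or $k=s(j)$ and $k'\in S$.

Fix $j$ and an arm $k\in\{\underline m(j),s(j)\}$ of rank $r$. Every arm of $A_j\setminus S$ is open to $j$ in $\underline m$, so the $r-1$ arms above $k$ all lie in $S$. Let $k'$ be the $h$-th arm of $S\cap A_j$ below $k$. Then $r-1+h\le|S|\le N$, and $k'$ has rank at least $r+h$. Inequality (1) gives $\mu_{j,k}-\mu_{j,k'}\ge h\Delta_j$.

Player $j$ has at most one further triple, with $k'\in S^+\setminus S$. Its gap is at least $\Delta_j$ because $\underline m(j)\in F_j$. The cover thus costs at most $(\pi^2/3+1)\Phi\le5\Phi$. Lemma 3 and (2) complete the proof. ∎

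## D Proof of Theorem 8

All pairs are acceptable and the total capacity is at least $N$, so every $m_t$ matches all players. Now call a round good if the confidence bounds of both sides hold. By Lemma 2 applied to each side, the expected number of other rounds is at most $8E$.

Consider a good round with $\Delta_{i,m_t(i)}>0$. Under the true preferences, either $(i,\underline m(i))$ blocks $m_t$, or Proposition 5 supplies a blocking pair. Call the resulting pair $(j,k)$. It is one of at most $2N$ fixed pairs of the form $(j,\underline m(j))$ or $(j,s(j))$.

Suppose first that $U_{j,m_t(j)}(t)\ge U_{j,k}(t)$. We apply Lemma 2 with $d=\Delta_{i,\ell}$ to the target's arms $\ell$, and to the triples in the proof of Theorem 7. These rounds contribute at most $(8G_i+40\Phi)\log T$.

Otherwise, $j$ submitted $k$ above $m_t(j)$. By stability under the submitted rankings, $k$ is full and every holder $j'$ satisfies $V_{k,j'}(t)\ge V_{k,j}(t)$. Since $(j,k)$ blocks under the true preferences, some holder $j'$ has $\nu_{k,j'}<\nu_{k,j}$.

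If $j'$ is $h$ places below $j$ in the ranking of $k$, their gap is at least $h\Delta'$. The arm-side version of Lemma 2 allows at most $8\log T/(h\Delta')^2$ such rounds. Summing over $h$ and over the $2N$ pairs gives at most $27N\log T/\Delta'^2$. Adding the three contributions proves the theorem. ∎

## E Regret Lower Bounds for the Two Market Families

### E.1 The Sets in (4)

Suppose $C$ violates LAD. Adding elements one at a time, we find $X$ and $u\notin X$ with $|C(X+u)|<|C(X)|$. Put $B=C(X)$, so that $C(B)=B$ by (C). By (S), $C(X+u)\subseteq B+u$. By (C), $C(B+u)=C(X+u)$, and this set has fewer than $|B|$ elements.

If $C(B+u)$ omitted $u$, then (C) would give $C(B+u)=B$, a contradiction. Hence it contains $u$ and omits at least two members of $B$. This proves (4).

### E.2 Clean Matchings

Call an admissible matching *clean* if every shortfall is smaller than $\eta$. The only gaps below $\eta$ are those between $e_h$ and $b_h$ for $z_h$, and between $c_{j,h}$ and $b_h$ for $w_j$. In a clean matching, therefore, only a scout or worker who holds a trap can belong to a blocking pair. Level $h$ is *active* if $u_h$ does not hold $b_h$.

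**Lemma 15.** *In a clean matching of either family, the active levels are $1,\dots,H$ for some $0\le H\le L$, and the following hold.*

*(i) Relay $y_h$ holds $b_{h-1}$ for $2\le h\le H$ and holds $g_h$ for $h>H$. If $H\ge1$, the target is unmatched.*

*(ii) A worker or scout can hold trap $b_h$ only if $h=H$.*

*(iii) If no worker holds a trap, each $w_j$ holds $c_{j,H}$. If $w_j$ holds a trap, then $c_{j,H}$ is open to it.*

*Proof.* Suppose $h$ is inactive. In Family A, the holders of $g_h$ lie in $B_h$. By (4) and (S), the gate is open to every member of $B_h$. It is their first choice, so they all hold it. In Family B, $g_h$ is open to $y_h$ and to all workers, so $y_h$ holds it.

Suppose $h$ is active. In Family A, every member of $B_h+u_h$ who does not hold $g_h$ prefers it to its assignment, so $g_h$ is not open to that member. By Lemma 12(i), the holder set is $C_{g_h}(B_h+u_h)$, which excludes $x_h$ and $y_h$. Arm $a_h$ ranks $x_h$ first, so admissibility forces $x_h$ to hold $a_h$. In Family B, $g_h$ is always open to $u_h$. Admissibility forces $u_h$ to hold it, and $u_h$ is then its only holder.

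In both families, an active level $h$ thus keeps $y_h$ off $g_h$. If $h=1$, the target is unmatched. If $h\ge2$, then $y_h$ holds $b_{h-1}$, which ranks it first, and so level $h-1$ is active. This proves that the active levels form an initial segment, and it proves (i). Traps $b_h$ with $h<H$ are held by relays and those with $h>H$ by guards, which proves (ii).

For (iii) in Family B, the gates $g_1,\dots,g_H$ are held by their guards alone, while $g_{H+1}=c_{j,H}$ is open to every worker. A worker who holds no trap belongs to no blocking pair, so it holds $g_{H+1}$.

For Family A we use induction on $j$. The arms $a_1,\dots,a_H$ are held by $x_1,\dots,x_H$, and every other $x_h$ holds its gate. Suppose that $w_1,\dots,w_{j-1}$ hold $a_{H+1},\dots,a_{H+j-1}$, respectively. Then $a_{H+j}$ is open to $w_j$, and every $a_l$ with $l<H+j$ is held by another player. If $w_j$ holds no trap, it belongs to no blocking pair and so holds $a_{H+j}$. By (ii), at most one worker holds a trap, so this induction proves both parts of (iii). ∎

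**Lemma 16.** *Each market in the two families has a unique stable matching $m^*$, which gives every player its first choice.*

*Proof.* A stable matching exists and is clean. Suppose $H\ge1$. Since $(u_H,b_H)$ does not block, another player holds $b_H$. By Lemma 15(i), that player is not a relay. It is not $z_H$, who would block with $e_H$. By Lemma 15(iii), it is not a worker either. This contradiction shows that $H=0$.

The guards therefore hold their traps, and the scouts hold their homes. Lemma 15 and its proof place every other player on its first choice. ∎

### E.3 A Common Lower Bound

**Lemma 17.** *In either family, if $\delta\le\eta/(16\sqrt E)$, then*

$$\liminf_{T\to\infty}\frac{R_{y_1}(T)}{\log T}\ge\frac{nL}{200\,\delta^2}.$$

*Proof.* Let $\widehat\mu_{j,k,v}$ be the average of the first $v$ rewards of $(j,k)$. By the law of the iterated logarithm, $\max_{v\le t}\sqrt v\,|\widehat\mu_{j,k,v}-\mu_{j,k}|=o(\sqrt{\log t})$ almost surely. Since $1<3/2<2$, there is almost surely a finite $t_0\ge 2$ such that every acceptable pair satisfies

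$$\sqrt{\frac{\log t}{N_{j,k}(t-1)}}\le U_{j,k}(t)-\mu_{j,k}\le\sqrt{\frac{2\log t}{N_{j,k}(t-1)}}\qquad(t\ge t_0).$$

All three terms are infinite when the count is zero. Fix such a sample path. Asymptotic notation below refers to $T\to\infty$ along this path, and we write $\lambda=\log T/\delta^2$.

Suppose $t\ge t_0$, player $j$ holds $k'$, and $k$ is open to $j$. Then (3) gives

$$\mu_{j,k}+\sqrt{\frac{\log t}{N_{j,k}(t-1)}}\le\mu_{j,k'}+\sqrt{\frac{2\log t}{N_{j,k'}(t-1)}}. \tag{6}$$

Consequently, for every $\tau\ge1$ and $d>0$,

$$\#\{t\le\tau:\ j\text{ holds }k'\text{ with shortfall at least }d\}\le t_0+1+\frac{2\log\tau}{d^2}. \tag{7}$$

Take $d=\eta$ and sum over the $E$ acceptable pairs. Since $2E/\eta^2\le1/(128\delta^2)$, at most $(1/128+o(1))\lambda$ of the first $T$ rounds are not clean.

*Step 1. Each scout explores its trap.* Every unstable admissible matching has a shortfall of at least $\delta$. By (7) and Lemma 16, all but $O(\log T)$ of the first $T$ rounds play $m^*$. Let $t$ be the last of these rounds. Both $t$ and $N_{z_h,e_h}(t-1)$ are $T-O(\log T)$.

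In $m^*$, trap $b_h$ is held by $u_h$ and is thus open to $z_h$. Inequality (6) gives $\sqrt{\log t/N_{z_h,b_h}(t-1)}\le\delta+o(1)$. Hence

$$N_{z_h,b_h}(T)\ge(1-o(1))\lambda.$$

*Step 2. Each worker explores every trap.* Whenever $z_h$ holds $b_h$, its shortfall is $\delta$. By (7), at most $(1/2+o(1))\lambda$ of these rounds occur by time $T^{1/4}$. So $z_h$ holds $b_h$ in at least $(1/2-1/128-o(1))\lambda$ clean rounds in $(T^{1/4},T]$. By Lemma 15, each such round has $H=h$ and assigns $c_{j,h}$ to every $w_j$.

Let $t$ now be the last such round. For large $T$,

$$N_{w_j,c_{j,h}}(t-1)\ge\frac\lambda4\ge\frac{\log t}{4\delta^2}.$$

Trap $b_h$ prefers $w_j$ to $z_h$, so it is open to $w_j$ in round $t$. Inequality (6) gives

$$\sqrt{\frac{\log t}{N_{w_j,b_h}(t-1)}}\le(1+\sqrt8)\,\delta<4\delta.$$

Since $t>T^{1/4}$, we obtain $N_{w_j,b_h}(T)\ge\lambda/64$ for all $j$ and $h$.

*Step 3. The target pays for these observations.* In total, the workers observe traps at least $nL\lambda/64$ times. Any round contributes at most $L$ such observations, and a clean round contributes at most one by Lemma 15(ii). The number of clean rounds in which a worker holds a trap is therefore at least

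$$\left(\frac{nL}{64}-\frac L{128}-o(1)\right)\lambda\ge\left(\frac{nL}{128}-o(1)\right)\lambda.$$

Each of these rounds has $H\ge1$, so the target is unmatched and loses $3/4$. Its regret is nonnegative in every round because $m^*$ gives it its first choice. Fatou's lemma and the inequality $3/512\ge1/200$ complete the proof. ∎

### E.4 Proofs of Theorems 9 and 10 and Corollary 11

We set $\delta=\Delta$ and pad each market to $N$ players and $K$ arms with participants that belong to no acceptable pair. Padding does not affect the process. Before padding, each market below has at most $N$ players and at most $N$ arms, so $E\le N^2$ and $L\le N$. Thus $\delta\le1/(64N^2)$ implies the hypothesis of Lemma 17.

*Proof of Theorem 9.* Let $\beta=|B|+3\ge5$, and use Family A with $n=L=\lfloor\min\{N,K\}/\beta\rfloor$. The market has $\beta L$ players and $5L$ arms, and $L\ge\min\{N,K\}/(2\beta)$. Lemmas 16 and 17 give the result. ∎

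*Proof of Theorem 10.* Use Family B with $L=\lfloor\min\{N,K\}/6\rfloor$ and $n=N-3L\ge N/2$. The market has $N$ players and $3L+1\le\min\{N,K\}$ arms, and $nL\ge N\min\{N,K\}/24$. Lemmas 16 and 17 give the result. ∎

*Proof of Corollary 11.* By (2), $\delta^2G_i\le K\delta$ and $\delta^2\Phi\le N$. Theorem 6 therefore gives $\kappa_{\mathcal F}\le24N^2$ in general, and Theorem 7 gives $\kappa_{\mathcal F}\le40N$ under LAD.

For the linear lower bound, take $N-1$ scouts with private homes, a target, and one common trap of unit capacity that ranks the target last. Each scout has mean $3/4$ at its home and $3/4-\delta$ at the trap. The target lists only the trap, with mean $3/4$. The unique stable matching gives every player its first choice.

Step 1 in the proof of Lemma 17 applies unchanged. Almost surely, each scout holds the trap in at least $(1-o(1))\log T/\delta^2$ rounds. These rounds are distinct for different scouts, and the target is unmatched in each of them. Fatou's lemma gives $\kappa_{\mathcal F}\ge3(N-1)/4$ for every $\mathcal F$.

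Finally, suppose some member of $\mathcal F$ violates LAD. Theorem 9 gives $\kappa_{\mathcal F}\ge N^2/(800\beta^2)$ for $N\ge\beta$. For $2\le N<\beta$, the same inequality follows from the linear lower bound. ∎
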